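\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools,bm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=blue]{hyperref}
\usepackage{xcolor}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\bm{\mathcal{A}}}
\newcommand{\bS}{{\bm S}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bt}{\bm{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\supp}{supp}

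\title{Chords, floors, and replicable learning of large-margin halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Blondal, H.~Hatami, P.~Hatami, Lalov, and Tretiak that, for all $d\ge2$, $\gamma\in(0,1)$, and $\epsilon\in(0,1/2)$, the optimal list size for learning $\gamma$-margin half-spaces in $\R^d$ obeys
\[
\frac d2+1\le \LR_\epsilon(\cH^d_\gamma)\le d.
\]
The classical Borsuk--Ulam theorem is the only non-elementary input. The lower bound is a dimension count: if a map $\bbS^{d-1}\to\R^d$ separates antipodal points, then its chords fill a ball. The upper bound is attained by minimizing one convex function, rescaling the minimizer, and taking integer parts. This rule also has an explicit polynomial sample complexity.
\end{abstract}

\section{Introduction}

Learning a half-space with a margin is among the oldest tasks in learning theory. The examples are unit vectors in $\R^d$, labeled by their side of a hidden hyperplane through the origin, and none of them comes closer than $\gamma$ to that hyperplane. The number of examples needed to predict well is then controlled by the margin, however large $d$ may be.

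The dimension reappears once the learner is asked to be replicable. A \emph{list-replicable} learner~\cite{CMY,DPVV} must, for each data distribution, nearly always return a member of one short list of accurate hypotheses. Blondal, H.~Hatami, P.~Hatami, Lalov, and Tretiak~\cite{Source} showed that the best list size for large-margin half-spaces is at least $\frac d2+1$ and at most $d$. From this they settled questions about disambiguations of partial concept classes, the Gap Hamming Distance problem, and pseudo-deterministic communication.

This paper gives a simpler proof of their theorem, for the same range of parameters. Each half of the original argument relies on a substantial outside result: a local Borsuk--Ulam theorem for the lower bound, and a margin generalization theorem for the upper bound. We replace the first by three explicit homotopies and the second by a variance computation.

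\subsection{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm, $r_+\coloneqq\max(r,0)$, and $\one\coloneqq(1,\dots,1)$. Floors of vectors are taken coordinatewise. Boldface letters are random.

\paragraph{Large-margin half-spaces.}
The class $\cH^d_\gamma$ has one partial concept $c_w$ for each $w\in\bbS^{d-1}$. It gives $x\in\bbS^{d-1}$ the label $\sign\inp wx$ if $|\inp wx|\ge\gamma$, and is undefined at other points. For $q\in\R^d$, let $\overline c_q$ be the total hypothesis equal to $1$ where $\inp qx\ge0$ and to $-1$ elsewhere.

\paragraph{PAC learning.}
Let $\mu$ be a distribution on $\bbS^{d-1}\times\{\pm1\}$. The loss of $h:\bbS^{d-1}\to\{\pm1\}$ is $\loss_\mu(h)\coloneqq\Pr_{(\bx,\by)\sim\mu}[h(\bx)\ne\by]$. We call $\mu$ \emph{realizable} if, for each $n$, a sample from $\mu^n$ almost surely agrees with some $c_w$. Equivalently, there is a single $w\in\bbS^{d-1}$ with
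\begin{equation}\label{eq:realizable}
\by\inp w{\bx}\ge\gamma\qquad\text{almost surely.}
\end{equation}
To see that realizability implies~\eqref{eq:realizable}, note that the samples agreeing with some concept form a closed set of full measure, which therefore contains $(\supp\mu)^n$. So any finitely many of the compact sets $\{w\in\bbS^{d-1}:y\inp wx\ge\gamma\}$, for $(x,y)\in\supp\mu$, have a common point. Hence all of them do.

\paragraph{List replicability.}
As in~\cite{Source}, a learning rule is a possibly randomized map from finite samples to total hypotheses.

\begin{definition}[List replicability]
A rule $\cA$ is \emph{$(\epsilon,L)$-list replicable} for $\cH^d_\gamma$ if for each $\delta>0$ there is an $n$ with the following property. Every realizable $\mu$ has a list $\Lambda_\mu$ of at most $L$ hypotheses, each of loss at most $\epsilon$, such that
\[
\Pr_{\bS\sim\mu^n}[\cA(\bS)\notin\Lambda_\mu]\le\delta.
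\]
The least $L$ admitting such a rule is $\LR_\epsilon(\cH^d_\gamma)$, and $\LR(\cH^d_\gamma)\coloneqq\sup_{\epsilon>0}\LR_\epsilon(\cH^d_\gamma)$.
\end{definition}

\section{Main theorem}

\begin{theorem}[Blondal, H.~Hatami, P.~Hatami, Lalov, and Tretiak~\cite{Source}]\label{thm:main}
Let $d\ge2$, $\gamma\in(0,1)$, and $\epsilon\in(0,1/2)$. Then
\[
\frac d2+1\le\LR_\epsilon(\cH^d_\gamma)\le d.
\]
In particular, $\LR(\cH^d_\gamma)$ obeys the same bounds.
\end{theorem}

The lower bound in~\cite{Source} turns a learner into an open cover of the sphere and applies the local Borsuk--Ulam theorem of Chase, Chornomaz, Moran, and Yehudayoff~\cite{CCMY}. That theorem is deduced from a result of \v S\v cepin~\cite{Scepin}, quoted there from Jaworowski~\cite{Jaworowski}: for $k\ge1$, every continuous map from $\bbS^{2k}$ to a finite $k$-dimensional complex identifies two antipodal points. With $\bbS^{2k+1}$ in place of $\bbS^{2k}$, this follows at once from general position and Borsuk--Ulam, as noted in~\cite{CCMY}, but it then yields only the bound $\frac{d+1}2$. The last dimension is the hard one. It has been handled using homotopy groups of wedges of spheres, or using homology; see~\cite{STV,Vrecica}.

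Two later arguments start directly from Borsuk--Ulam, but neither recovers Theorem~\ref{thm:main}. The index inequality of~\cite{Index} corresponds to the bound $\frac d2$. The covering theorem of~\cite{Tight} gives the stronger bound $d$ in part of the parameter range, for example when $\gamma<1/\sqrt2$ and $\epsilon$ is small. It cannot apply to all margins, since the same paper shows that $\lceil d/2\rceil+1$ is the true value for $\gamma$ near $1$.

We keep the hard distributions of~\cite{Source} and, like~\cite{CCMY,Tight}, use a partition of unity and count dimensions. The new step is Lemma~\ref{lem:chords}, which handles the last dimension without complexes, homology, or homotopy groups. It is in the spirit of Hopf's work on chords of plane continua~\cite{Hopf}, though we know of no earlier statement of it. Its proof uses the standard deformation of the diagonal of a product of two spheres into their wedge.

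The upper bound in~\cite{Source} averages many runs of hard-SVM. It needs a generalization theorem for each run, a concentration bound for the average, and a net in general position for rounding. We solve one regularized problem instead. Its population version has a unique solution, so it suffices to estimate a gradient at that one point, and no uniform convergence is needed. Scaling the solution to the boundary of a cube makes one coordinate an integer, and this is why the list has size $d$ rather than $d+1$.

The separate ingredients of this rule are known. The stability estimate for regularized minimizers is standard~\cite{BE,SC}. Convex surrogates and randomized rounding were used for shared-randomness replicable learning of half-spaces in~\cite{KKLVZ}. Rounding after a common shift goes back to Saks and Zhou~\cite{SZ}, and related schemes are used to produce short lists in~\cite{HK,DPVV,Index,CBPV}.

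\subsection{Applications}

\paragraph{Local Borsuk--Ulam.}
Our argument also reproves the topological theorem that it replaces. Suppose that open sets $U_1,\dots,U_N$, none containing an antipodal pair, cover $\bbS^{d-1}$ with $d\ge 2$, and that each point lies in at most $L$ of them. The functions $p_i(w)\coloneqq\operatorname{dist}(w,\bbS^{d-1}\setminus U_i)$ are continuous and have properties (i) and (ii) of Section~\ref{sec:lower}. The remainder of that section uses nothing else, so $L\ge\frac d2+1$.

\paragraph{Sample complexity.}
The rounding radius in~\cite{Source} comes from a compactness argument, so that proof gives no explicit sample size. Inequality~\eqref{eq:failure} below shows that $\lceil 576\,d^4/(\gamma^6\epsilon\delta^2)\rceil$ examples suffice for list size $d$.

\subsection{Concluding remarks and open problems}

Both ends of Theorem~\ref{thm:main} are attained, and determining the value for all intermediate margins is posed as an open problem in~\cite{Tight}. We have not optimized the sample bound above. What is the least number of examples with which list size $d$ can be achieved?

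\section{Proof of Theorem~\ref{thm:main}}

\subsection{The lower bound}\label{sec:lower}

The classical Borsuk--Ulam theorem says that no continuous map from the unit ball of $\R^d$ to $\bbS^{d-1}$ is odd on the boundary. We use it in the following equivalent form.

\begin{theorem}[{Borsuk--Ulam; see~\cite[Theorem 2.1.1]{Matousek}}]\label{thm:BU}
A continuous odd map $\bbS^{d-1}\to\R^d\setminus\{0\}$ is not homotopic in $\R^d\setminus\{0\}$ to a constant map.
\end{theorem}

\begin{lemma}[Chords fill a ball]\label{lem:chords}
Let $d\ge2$ and let $f:\bbS^{d-1}\to\R^d$ be continuous. Every $v\in\R^d$ with $\norm v<\min_w\norm{f(w)-f(-w)}$ equals $f(a)-f(b)$ for some $a,b\in\bbS^{d-1}$.
\end{lemma}

\begin{proof}
Suppose that $D(a,b)\coloneqq f(a)-f(b)-v$ never vanishes. In particular, $v\ne0$. Let $a_0$ minimize and $b_0$ maximize $\inp{f(\cdot)}v$. Then
\begin{equation}\label{eq:halfspace}
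\inp{D(a,b)}v\le-\norm v^2<0\qquad\text{whenever $a=a_0$ or $b=b_0$.}
\end{equation}
Collapse a closed hemisphere to $a_0$ by the continuous map $\phi:\bbS^{d-1}\to\bbS^{d-1}$,
\[
\phi(w)\coloneqq
\begin{cases}
a_0&\text{if }\inp{a_0}w\ge0,\\
a_0-2\inp{a_0}w\,w&\text{if }\inp{a_0}w\le0.
\end{cases}
\]
Since $\inp{\phi(w)}w=|\inp{a_0}w|\ge0$, the segment from $w$ to $\phi(w)$ misses the origin, and normalizing it shows that $\phi$ is homotopic to the identity. As $d\ge2$, some rotation $R$ in a plane takes $a_0$ to $b_0$, and $R$ is also homotopic to the identity.

We now have three homotopies of maps of $w$ into $\R^d\setminus\{0\}$:
\[
f(w)-f(-w)\ \simeq\ D(w,-w)\ \simeq\ D\bigl(\phi(w),R\phi(-w)\bigr)\ \simeq\ -v.
\]
The first is along straight lines, and avoids $0$ because $\norm v<\norm{f(w)-f(-w)}$. The second deforms the two arguments of $D$, which never vanishes. The third is again along straight lines. It avoids $0$ because one of $\phi(w),\phi(-w)$ equals $a_0$, so by~\eqref{eq:halfspace} both endpoints have negative inner product with $v$. The map on the left is odd, which contradicts Theorem~\ref{thm:BU}.
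\end{proof}

\begin{proof}[Lower bound of Theorem~\ref{thm:main}]
Let $\cA$ be $(\epsilon,L)$-list replicable, and let $n$ be its sample size for $\delta\coloneqq\frac1{L+2}$. For $w\in\bbS^{d-1}$, let $\mu_w$ be the law of $(\bx,c_w(\bx))$, where $\bx$ is uniform on the two caps $\{x:|\inp wx|\ge\gamma\}$. For each hypothesis $h$, put
\[
p_h(w)\coloneqq\Bigl(\Pr_{\bS\sim\mu_w^n}[\cA(\bS)=h]-\delta\Bigr)_+.
\]
The caps have positive area, so $\mu_w$, and with it $\mu_w^n$, varies continuously in total variation. Thus each $p_h$ is continuous. For every $w$:
\begin{enumerate}
\item[(i)] \emph{At least one and at most $L$ of the numbers $p_h(w)$ are positive.} Some member of $\Lambda_{\mu_w}$ is output with probability at least $\frac{1-\delta}L>\delta$, while each non-member is output with probability at most $\delta$.
\item[(ii)] \emph{No $h$ has both $p_h(w)>0$ and $p_h(-w)>0$.} Such an $h$ would lie in both lists. But $\mu_{-w}$ is $\mu_w$ with the labels reversed, so $\loss_{\mu_w}(h)+\loss_{\mu_{-w}}(h)=1>2\epsilon$.
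\end{enumerate}

By (i) and compactness, finitely many of these functions, say $p_1,\dots,p_N$, have an everywhere positive sum. Take the points $m_i\coloneqq(i,i^2,\dots,i^d)\in\R^d$. By the Vandermonde determinant, any $d+1$ or fewer of them are affinely independent. Define
\[
f(w)\coloneqq\frac{\sum_{i=1}^Np_i(w)\,m_i}{\sum_{i=1}^Np_i(w)}.
\]

Suppose that $L<\frac d2+1$, that is, $2L\le d+1$. By (i) and (ii), $f(w)$ and $f(-w)$ are convex combinations of two disjoint sets of the $m_i$, with at most $d+1$ points in total. Hence $f(w)\ne f(-w)$ for all $w$, and by Lemma~\ref{lem:chords} the chords $f(a)-f(b)$ fill a ball of positive radius in $\R^d$.

On the other hand, by (i) the image of $f$ lies in finitely many affine subspaces of dimension at most $L-1$. Its chords therefore lie in finitely many affine subspaces of dimension at most $2L-2<d$. These cannot cover a ball, a contradiction.
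\end{proof}

\subsection{The upper bound}

Set $\lambda\coloneqq\epsilon\gamma^2/4$ and $M\coloneqq\lceil2\sqrt d/\gamma\rceil$. For a distribution $\nu$ on $\bbS^{d-1}\times\{\pm1\}$ and $u\in\R^d$, let
\[
F_\nu(u)\coloneqq\E_{(\bx,\by)\sim\nu}\bigl[(1-\by\inp u{\bx})_+^2\bigr]+\lambda\norm u^2.
\]
This function is differentiable, strictly convex, and tends to infinity with $\norm u$, so it has a unique minimizer $u_\nu$. Put $z_\nu\coloneqq Mu_\nu/\norm{u_\nu}_\infty$, with $z_\nu\coloneqq0$ if $u_\nu=0$. A sample $S$ in a subscript stands for its empirical distribution.

\begin{algorithm}[H]
\caption{The learning rule $\cA$ on a sample $S$}
\begin{algorithmic}[1]
\STATE Minimize $F_S$ and rescale the minimizer to obtain $z_S$.
\STATE Draw a single number $\bt$ uniformly from $[0,1)$.
\STATE \textbf{output} $\overline c_{\bm q}$, where $\bm q\coloneqq\lfloor z_S+\bt\one\rfloor$.
\end{algorithmic}
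\end{algorithm}

\begin{lemma}\label{lem:minimizer}
If $\mu$ is realizable and $\bS\sim\mu^n$, then
\[
\Pr_{(\bx,\by)\sim\mu}\Bigl[\by\inp{u_\mu}{\bx}\le\frac12\Bigr]\le\epsilon,
\qquad
\frac12<\norm{u_\mu}\le\frac1\gamma,
\qquad
\E\norm{u_\bS-u_\mu}\le\frac2{\gamma^2\sqrt{\epsilon n}}.
\]
\end{lemma}

\begin{proof}
With $w$ as in~\eqref{eq:realizable}, we have $F_\mu(u_\mu)\le F_\mu(w/\gamma)=\epsilon/4$. So both terms of $F_\mu(u_\mu)$ are at most $\epsilon/4$. Markov's inequality for the first term gives the probability bound, which forces $\norm{u_\mu}>\frac12$ since $\epsilon<1$. The second term gives $\norm{u_\mu}\le1/\gamma$.

The first term of $F_\bS$ is convex and $\nabla F_\bS(u_\bS)=0$, so
\[
2\lambda\norm{u_\mu-u_\bS}^2\le\inp{\nabla F_\bS(u_\mu)}{u_\mu-u_\bS},
\qquad\text{whence}\qquad
\norm{u_\bS-u_\mu}\le\frac{\norm{\nabla F_\bS(u_\mu)}}{2\lambda}.
\]
Now $\nabla F_\bS(u_\mu)=2\lambda u_\mu-\frac1n\sum_{i=1}^n\bm g_i$, where $\bm g_i\coloneqq2(1-\by_i\inp{u_\mu}{\bx_i})_+\,\by_i\bx_i$. The $\bm g_i$ are i.i.d., and their mean is $2\lambda u_\mu$ because $\nabla F_\mu(u_\mu)=0$. Therefore
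\[
\E\norm{\nabla F_\bS(u_\mu)}^2\le\frac{\E\norm{\bm g_1}^2}n\le\frac{4F_\mu(u_\mu)}n\le\frac\epsilon n.
\]
It follows that $\E\norm{u_\bS-u_\mu}\le\frac1{2\lambda}\sqrt{\epsilon/n}$, which is the last assertion.
\end{proof}

\begin{proof}[Upper bound of Theorem~\ref{thm:main}]
For realizable $\mu$, take the list
\[
\Lambda_\mu\coloneqq\bigl\{\overline c_q\ :\ q=\lfloor z_\mu+t\one\rfloor\text{ for some }t\in[0,1)\bigr\}.
\]

\emph{Size.} As $t$ runs through $[0,1)$, each coordinate of $\lfloor z_\mu+t\one\rfloor$ changes at most once. One coordinate of $z_\mu$ is the integer $\pm M$, and the floor in that coordinate never changes. So there are at most $d-1$ changes, and $|\Lambda_\mu|\le d$.

\emph{Accuracy.} Each such $q$ satisfies $\norm{q-z_\mu}\le\sqrt d$. Since $\norm{u_\mu}_\infty\le1/\gamma$, every example with $y\inp{u_\mu}x>\frac12$ has
\[
y\inp qx\ge y\inp{z_\mu}x-\sqrt d>\frac{M\gamma}2-\sqrt d\ge0.
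\]
By Lemma~\ref{lem:minimizer}, $\loss_\mu(\overline c_q)\le\epsilon$.

\emph{Replicability.} The triangle inequality and $\norm{u_\mu}_\infty\ge\frac1{2\sqrt d}$ give
\[
\norm{z_S-z_\mu}_\infty\le\frac{2M\norm{u_S-u_\mu}_\infty}{\norm{u_\mu}_\infty}\le4M\sqrt d\,\norm{u_S-u_\mu}.
\]
For real numbers $r$ and $s$, we have $\Pr[\lfloor r+\bt\rfloor\ne\lfloor s+\bt\rfloor]\le|r-s|$. Taking a union bound over the coordinates, and then using Lemma~\ref{lem:minimizer} and $M\le3\sqrt d/\gamma$, we get
\begin{equation}\label{eq:failure}
\Pr_{\bS\sim\mu^n}[\cA(\bS)\notin\Lambda_\mu]\le d\,\E\norm{z_\bS-z_\mu}_\infty\le\frac{24\,d^2}{\gamma^3\sqrt{\epsilon n}}.
\end{equation}
The right side does not depend on $\mu$ and tends to $0$ as $n\to\infty$. Thus $\cA$ is $(\epsilon,d)$-list replicable.
\end{proof}

\begin{remark}
The rule can be made deterministic. Among the $d$ shifts $t=\frac1{2d},\frac3{2d},\dots,\frac{2d-1}{2d}$, use the first for which every coordinate of $z_S+t\one$ is at distance at least $\frac1{2d}$ from the integers. Such a shift exists, because each coordinate excludes at most one shift and an integer coordinate excludes none. The output then lies in $\Lambda_\mu$ whenever $\norm{z_S-z_\mu}_\infty<\frac1{2d}$. By Markov's inequality, the failure probability is at most twice the bound in~\eqref{eq:failure}.
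\end{remark}

\end{document}
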